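# Bayes Risk Estimation Is Easier than Classification for Scalar and Planar Diffusion Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe, in continuous time, $n$ labelled paths from a mixture of two diffusions that differ in their drifts, and we want to know the Bayes risk. The drifts, divided by the diffusion coefficient, are at least Lipschitz in space and lie in a Hölder ball with entropy exponent $u$. The diffusion coefficient is uniformly elliptic and Lipschitz in space, and the initial law is spread out. All of them are unknown, and no margin condition is imposed. For scalar paths, we prove that the minimax rate for estimating the Bayes risk is exactly $n^{-2/(4+u)}$, while every classification rule has a worst-case excess risk of order at least $n^{-1/(2+u)}$. The same holds for planar paths, up to a logarithmic factor. In dimension three or more, the rate $n^{-2/(4+u)}$ fails for sufficiently smooth time-dependent drifts.

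*Index Terms* — Bayes Risk, Diffusion Paths, Total Variation Distance, Nonsmooth Functional, Minimax Rate.

## 1 Introduction

A classification rule $g$ assigns a label $g(X)\in\{0,1\}$ to an observation $X$ whose true label is $Y$. Its probability of error and the Bayes risk are
$$L(g)=\mathbb P\big(g(X)\neq Y\big)\quad\text{and}\quad L^\star=\inf_g L(g).$$
Given $n$ independent copies of $(X,Y)$, one may look for a rule with a small excess risk $L(g)-L^\star$. One may also look for the number $L^\star$ itself. It says how well the classes can be told apart, and whether a rule in use can still be improved.

The second problem is usually about as hard as the first. No distribution-free rate exists (Antos et al, 1999). Smoothness does not separate the two problems in an obvious way, because $L^\star$ is an affine function of an $\mathbb L^1$ distance. The $\mathbb L^1$ norm of a smooth signal can be estimated only logarithmically faster than the signal (Lepski et al, 1999), and the gain is also logarithmic on a finite alphabet (Jiao et al, 2018).

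We study this problem in the model of Cadre (2013), where $X$ is a diffusion path whose drift depends on $Y$. Under growth and moment conditions, Cadre obtained an excess risk of order $n^{-1/(2+u)}$ for classes with metric entropy $O(\varepsilon^{-u})$. Plug-in rules were later studied by Denis et al (2024) and Zhao et al (2026). Lower bounds of the same order were proved by Gadat et al (2020) for Gaussian paths and by Ella-Mintsa (2025) for homogeneous diffusions. Faster rates hold under conditions that give a margin property (Gadat et al, 2020; Ella-Mintsa, 2026; Meng and Reiß, 2026).

All these works concern the first problem. The test error of such a rule does estimate $L^\star$, but with a bias equal to its excess risk. Zhang et al (2023) benchmark classifiers against the likelihood ratio test, which requires the drifts to be known. We know of no minimax result for $L^\star$ when the drifts depend on the state.

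We show that for diffusion paths the second problem is polynomially easier than the first. We assume bounded Hölder drifts that are at least Lipschitz in space, an elliptic Lipschitz diffusion coefficient, and a spread out initial law (Section 4). For scalar paths,
$$\inf_{\hat L}\sup\ \mathbb E|\hat L-L^\star|\asymp n^{-2/(4+u)},\qquad\text{whereas}\qquad \inf_{\hat g}\sup\ \big(\mathbb EL(\hat g)-L^\star\big)\ge c\,n^{-1/(2+u)} .$$
Thus about $\varepsilon^{-2-u/2}$ paths suffice to know the Bayes risk within $\varepsilon$, although about $\varepsilon^{-2-u}$ are needed to approach it within $\varepsilon$. For planar paths the same holds up to a logarithm. In dimension $d\ge3$ the first rate is false for sufficiently smooth time-dependent drifts. The dimension matters because the variance of our estimator is governed by the time that two independent paths spend together.

Several ingredients are borrowed. Trigonometric approximation followed by unbiased estimation goes back to Lepski et al (1999); see also Cai and Low (2011). We compute variances with the isometry of Bargmann (1961) and with a two-path second moment, as for directed polymers (Bolthausen, 1989). The passage to Gaussian data is in the spirit of Dalalyan and Reiß (2006). The lower bounds use random signs (Ingster and Suslina, 2003) and moment matching (Lepski et al, 1999).

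Section 2 describes the model and gives a Fourier representation of $L^\star$. Section 3 contains a general risk bound, and Section 4 the minimax rates. Proofs are in Section 5 and the Appendix.

## 2 Bayes risk for diffusion models

**Model –** The path $X=(X_t)_{t\in[0,1]}$ takes values in $\mathbb R^d$ and solves
$$(M):\qquad \mathrm dX_t=\sigma_0(t,X_t)\big(\theta_Y(t,X_t)\,\mathrm dt+\mathrm dB_t\big).$$
The standard Brownian motion $B$, the initial value $X_0$ and the label $Y$ are independent. In the notation of Cadre (2013), $b_0=\sigma_0\theta_0$ and $f_0=\theta_1-\theta_0$. We write $p_i=\mathbb P(Y=i)$, $p=(p_0,p_1)$, and $\mu_i$ for the law of $X$ given $Y=i$. The functions $\theta_i$ are bounded, and $\sigma_0$ is bounded, invertible and Lipschitz in $x$.

**Bayes risk –** Consider an auxiliary probability $Q$ carrying a Brownian motion, again denoted by $B$. For a predictable process $\eta$, let
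$$Z(\eta)=\exp\Big(\int_0^1\eta_t\cdot\mathrm dB_t-\frac12\int_0^1|\eta_t|^2\mathrm dt\Big).$$
Given $\sigma$ and $x$, let $W$ solve $\mathrm dW_t=\sigma(t,W_t)\mathrm dB_t$ with $W_0=x$. Put $Z_i=Z(\theta_i(\cdot,W))$ and
$$R(\sigma,p,x)=\mathbb E_Q\min(p_0Z_0,p_1Z_1).$$
By the Girsanov theorem,
$$L^\star=\mathbb E\,R(\sigma_0,p,X_0).\tag{2.1}$$

The next lemma, proved in the Appendix, replaces the minimum by an analytic function. Throughout, $z=\frac12+\mathrm i\lambda$ with $\lambda\in\mathbb R$.

**Lemma 2.1.** *For $y_0,y_1>0$ and $\Lambda\ge1$,*
$$\frac1{2\pi}\int_{-\Lambda}^{\Lambda}y_0^{\bar z}y_1^{z}\,\frac{\mathrm d\lambda}{|z|^2}=\sqrt{y_0y_1}\;\psi_\Lambda\Big(\ln\frac{y_1}{y_0}\Big),$$
*where $\psi_\Lambda$ is real, and $\psi_\Lambda$ and $\psi_\Lambda'$ are bounded by an absolute constant. This quantity differs from $\min(y_0,y_1)$ by at most $\sqrt{y_0y_1}/\Lambda$.*

## 3 Bayes risk estimation from Gaussian data

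We first treat drifts with finitely many coefficients, observed in Gaussian noise. The dimension $d$ is arbitrary here, and no Markov property is used.

Let $\Phi$ be a known predictable process of $J\times d$ matrices under $Q$. For $a\in\mathbb C^J$, set
$$\xi=\int_0^1\Phi_t\,\mathrm dB_t,\qquad A=\int_0^1\Phi_t\Phi_t^\top\mathrm dt,\qquad \ell(a)=a\cdot\xi-\frac12\,a\cdot Aa .$$
The dot product is bilinear, without conjugation. We assume that, for a known $\kappa>0$, the operator norm of $A$ satisfies
$$\|A\|\le\kappa^{1/2}\quad\text{a.s.}\tag{3.1}$$
For real $a$, the process $B$ has drift $\Phi^\top a$ under the probability $Q_a=e^{\ell(a)}Q$.

Fix an event $\Gamma$ and positive weights $p_0+p_1=1$. The unknown parameter is $\alpha=(\alpha_0,\alpha_1)\in\mathbb R^{2J}$, and the target is
$$R(\alpha)=\mathbb E_Q\Big[\mathbf 1_\Gamma\min\big(p_0e^{\ell(\alpha_0)},p_1e^{\ell(\alpha_1)}\big)\Big].$$
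We observe $V=\alpha+N^{-1/2}G$, where $G$ is standard normal in $\mathbb R^{2J}$.

For $a=(a_0,a_1)\in\mathbb C^{2J}$, define
$$H_\lambda(a)=p_0^{\bar z}p_1^z\,\mathbb E_Q\Big[\mathbf 1_\Gamma\, e^{\bar z\ell(a_0)+z\ell(a_1)}\Big],\qquad R_\Lambda(a)=\frac1{2\pi}\int_{-\Lambda}^\Lambda H_\lambda(a)\frac{\mathrm d\lambda}{|z|^2}.$$
Take $\Lambda=c_*N^{1/2}\kappa^{-1/4}$, where $c_*$ is a small absolute constant. If $\Lambda<1$, let $\hat R=0$. Otherwise, with $G'$ an independent copy of $G$, let
$$\hat R=\operatorname{Re}\,\mathbb E\big[R_\Lambda(V+\mathrm iN^{-1/2}G')\,\big|\,V\big].\tag{3.2}$$
The imaginary noise makes $\hat R$ unbiased for $R_\Lambda(\alpha)$.

**Theorem 3.1.** *Assume (3.1). Assume also that, for $i=0,1$,*
$$\mathbb E\exp\big(\operatorname{tr}(AA')/\kappa\big)\le2\tag{3.3}$$
*when $A$ and $A'$ are independent and both have the law of $A$ under $Q_{\alpha_i}$. Let $q=\max_iQ_{\alpha_i}(\Gamma)$. Then, for an absolute constant $C$,*
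$$\mathbb E\big(\hat R-R(\alpha)\big)^2\le C\,q\,\frac{\sqrt\kappa}{N}.$$

**Remark 3.2.** The squared error of $V$ as an estimate of $\alpha$ is $2J/N$. When (3.1) and (3.3) hold with $\kappa$ of order $J$, the theorem gives $\sqrt J/N$ for the Bayes risk. If $\Phi$ consists of localized functions of $(t,W_t)$, then $\operatorname{tr}(AA')$ measures the overlap of two independent paths.

## 4 Rates for Bayes risk estimation

**Assumptions on model (M) –** Fix $\beta\in[1,\infty)$ and $\gamma\in(0,\infty]$. Fix a probability density $w$ on $\mathbb R^d$ such that $\ln w$ is Lipschitz and $\int w^{1/2}<\infty$, for instance a Laplace density. Fix $M\ge\max(2,\int w^{1/2})$.

Call a function of one variable *$s$-smooth* if it and its first $\lceil s\rceil-1$ derivatives are bounded by $M$, and the last of these is Hölder of order $s-\lceil s\rceil+1$ with constant $M$. By convention, $\infty$-smooth means constant. Let $\mathscr P$ be the set of models (M) such that:

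- ▷ each component of $\theta_0$ and $\theta_1$ is $\beta$-smooth in each coordinate of $x$ and $\gamma$-smooth in $t$, the other variables being fixed;
- ▷ $\sigma_0$ is continuous and symmetric, its eigenvalues lie in $[1/M,M]$, and its entries are $M$-Lipschitz in $x$;
- ▷ $\min(p_0,p_1)\ge1/M$;
- ▷ $X_0$ has a density bounded below by $w/M$, and $\mathbb E\,w(X_0)^{-1/2}\le M$.

The last condition guarantees that there are data wherever a new path is likely to go. It excludes a deterministic starting point. We put
$$u=\frac d\beta+\frac1\gamma,\qquad l_n=(\ln n)^{d-1}.$$
Thus $u$ is the entropy exponent of the drift class on a compact set, and $l_n=1$ for scalar paths. Except in Section 5.1 and the Appendix, $c,C,c_0,C_0,C_1$ denote positive constants that depend only on $d,\beta,\gamma,M,w$. We assume $n\ge3$.

**The estimator –** Let $d\le2$. Split the sample $(X^j,Y^j)_{j\le n}$ into three parts of nearly equal size.

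The first part gives the label frequencies $\hat p$, truncated to $[1/M,1-1/M]$.

The second part gives an estimate of $\sigma_0$. The quadratic variation of $X^j$ reveals $\sigma_0(t,X^j_t)$ for all $t$. Form, entry by entry, the matrix $\min_j\{\sigma_0(t,X_t^j)+M|y-X^j_t|\}$. Let $\hat\sigma(t,y)$ be its Euclidean projection on the convex set of symmetric matrices with eigenvalues in $[1/M,M]$.

The third part is turned into nearly Gaussian data. For $x\in\mathbb R^d$ and an integer $r\ge1$, let
$$D=x+[-r,r)^d,\qquad N=\frac{c_0\,n\inf_Dw}{r^d\,l_n}.\tag{4.1}$$

**Proposition 4.1.** *Let $d\le2$, let $c_0$ be small enough, and suppose that $N\ge1$. Let $e_1,\dots,e_J$ be orthonormal piecewise polynomials in $\mathbb L^2([0,1]\times D;\mathbb R^d)$. From the third part of the sample and independent noise, one can compute $V\in\mathbb R^{2J}$ with the following property. For each model in $\mathscr P$ there are functions $\bar\theta_i$, with $|\bar\theta_i-\theta_i|\le CN^{-1/2}$ on $[0,1]\times D$, such that for every bounded Borel $F\ge0$,*
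$$\mathbb EF(V)\le C\big(\mathbb EF(\alpha+N^{-1/2}G)^2\big)^{1/2}+\frac CN\sup F,\qquad\text{where }\alpha_i=(\langle\bar\theta_i,e_k\rangle)_{k\le J}.$$

Let $W$ be the auxiliary process of Section 2, with coefficient $\hat\sigma$ and starting point $x$. Then $R(\hat\sigma,\hat p,x)=\sum_{r\ge1}R_r(x)$, where
$$R_r(x)=\mathbb E_Q\big[\mathbf 1_{\Gamma_r}\min(\hat p_0Z_0,\hat p_1Z_1)\big],\qquad\Gamma_r=\Big\{r-1\le\sup_t|W_t-x|_\infty<r\Big\}.$$
We estimate each term at its own resolution,
$$\varepsilon=(l_n/N)^{2/(4+u)}.$$
If $\varepsilon\ge1$, which holds for all large $r$, put $\hat R_r(x)=0$. Otherwise let
$$\tau=1/\lceil\varepsilon^{-1/\gamma}\rceil,\qquad h=1/\lceil\varepsilon^{-1/\beta}\rceil,\qquad K=\frac1{\tau h^d}\asymp\varepsilon^{-u}.\tag{4.2}$$
Cut $[0,1]\times D$ into cells of duration $\tau$ and side $h$. On each cell, take an orthonormal basis of the $\mathbb R^d$-valued polynomials of degree less than $\lceil\beta\rceil$ in each space coordinate and less than $\lceil\gamma\rceil$ in $t$ (degree $0$ in $t$ if $\gamma=\infty$). Together these functions form the family $(e_k)$. By scaling, $\sum_k|e_k|^2\le C_0K$. With $C_1$ large, put
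$$\kappa=C_1Kl_n^2,\qquad T^*=\frac{\kappa^{1/2}}{C_0K}.$$
The $k$-th row of $\Phi_t$ is $e_k(t,W_t)$, except that it is set to zero once $W$ has spent a time $T^*$ in the cell of $e_k$.

Apply (3.2) with this $\Phi$, the event $\Gamma_r$, the weights $\hat p$ and the vector $V$ of Proposition 4.1. Truncate the result to $[0,e^{dM^2}Q(\Gamma_r)^{1/2}]$, an interval that contains $R_r(x)$, and call it $\hat R_r(x)$.

Finally, $\hat L^\star$ is the average of $\sum_r\hat R_r(X_0^j)$ over the indices $j$ of the first part. The auxiliary noise can be removed by taking the conditional expectation given the sample, which does not increase the risk.

**Rates of convergence –**

**Theorem 4.2.** *If $d\in\{1,2\}$, then*
$$\sup_{\mathscr P}\mathbb E|\hat L^\star-L^\star|\le C\Big(\frac{l_n^2}{n}\Big)^{2/(4+u)}.$$

**Theorem 4.3.** *If $d\in\{1,2\}$, then for all large $n$,*
$$\inf_{\hat L}\sup_{\mathscr P}\mathbb E|\hat L-L^\star|\ge c\,n^{-2/(4+u)}\quad\text{and}\quad\inf_{\hat g}\sup_{\mathscr P}\big(\mathbb EL(\hat g)-L^\star\big)\ge c\,n^{-1/(2+u)}.$$
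*The infima are over all estimators and all empirical rules. For some $c>0$, both bounds remain true when $\mathscr P$ is restricted to the models with $L^\star\le\frac12-c$.*

For scalar paths the minimax rate is therefore $n^{-2/(4+u)}$, with no logarithm. The second bound in Theorem 4.3 is the analogue for $\mathscr P$ of those of Gadat et al (2020) and Ella-Mintsa (2025). We include it so that the two problems are compared on the same class.

The restriction on the dimension cannot be removed.

**Theorem 4.4.** *Let $d\ge3$ and $\gamma=\beta/2$. For every $\vartheta>(\beta+1)/(2\beta+d+2)$ and all large $n$,*
$$\inf_{\hat L}\sup_{\mathscr P}\mathbb E|\hat L-L^\star|\ge n^{-\vartheta}.$$
*In particular, if $\beta>(d+2)/(d-2)$, the minimax risk exceeds $n^{-2/(4+u)}$ by a power of $n$.*

**Example 1.** *Homogeneous scalar diffusions –* Here $u=1/\beta$. The Bayes risk is estimated at the rate $n^{-2\beta/(4\beta+1)}$, and no rule approaches it uniformly faster than $n^{-\beta/(2\beta+1)}$.

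**Example 2.** *Lipschitz drifts in $(t,x)$ –* If $d=\beta=\gamma=1$, the two rates are $n^{-1/3}$ and $n^{-1/4}$.

**Remark 4.5.** **(1)** Let $d\le 2$ and let $g$ be any rule trained on other data. Its empirical error minus $\hat L^\star$ estimates its excess risk at the rate of Theorem 4.2. This is negligible compared with the worst-case excess risk of any rule.

**(2)** With $\hat p$ replaced by $(\frac12,\frac12)$, the estimator gives the total variation distance between $\mu_0$ and $\mu_1$ at the same rate. The proof of Theorem 4.3, with $f_*=0$, shows that one cannot consistently test $\mu_0=\mu_1$ against a distance $cn^{-2/(4+u)}$. For scalar paths, estimating this distance is thus no harder than testing that it vanishes.

**(3)** The estimator uses $\beta,\gamma,M$ and $w$, and we make no claim about its computing time. We do not know whether a logarithm is needed for $d=2$, nor the exact rate for $d\ge3$.

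## 5 Proofs

We use three standard facts.

*Gaussian bounds* (Aronson, 1968). Consider a diffusion with bounded drift, whose diffusion coefficient is bounded, uniformly elliptic and Lipschitz in $x$. Its transition density $\pi$ satisfies, for $0\le t<t+s\le1$,
$$cs^{-d/2}e^{-C|x-y|^2/s}\le\pi(t,x;t+s,y)\le Cs^{-d/2}e^{-c|x-y|^2/s},\tag{5.1}$$
with constants depending only on $d$ and these bounds. Since $\ln w$ is Lipschitz, it follows that on $\mathscr P$,
$$\text{the density of }X_t\text{ given }Y=i\text{ is at least }cw\text{, for all }t.\tag{5.2}$$

*The lemma of Khasminskii* (1959). If $W$ is Markov, $\varphi\ge0$ and $\sup_{t,y}\mathbb E_{t,y}\int_t^1\varphi(s,W_s)\mathrm ds\le m$, then
$$\mathbb E\exp\Big(\frac1{2m}\int_0^1\varphi(s,W_s)\mathrm ds\Big)\le2.\tag{5.3}$$

*Stability of densities.* If $\eta$ and $\eta'$ are bounded by $C$, then for every event $\Gamma$,
$$\mathbb E_Q\big[\mathbf 1_\Gamma|Z(\eta)-Z(\eta')|\big]\le C\,Q(\Gamma)^{1/4}\Big(\mathbb E_Q\int_0^1|\eta_t-\eta_t'|^2\mathrm dt\Big)^{1/2}.\tag{5.4}$$
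This follows from $|Z-Z'|\le(Z+Z')|\ln Z-\ln Z'|$ and the Hölder inequality, because $Z$ and $Z'$ have bounded fourth moments.

### 5.1 Proof of Theorem 3.1

The proof rests on three lemmas. The first is a form of the isometry of Bargmann (1961) and is proved in the Appendix. We write $\zeta=(G+\mathrm iG')/\sqrt2$.

**Lemma 5.1.** *Let $F$ be entire on $\mathbb C^{2J}$, with $|F(y)|=O(e^{|y|^2/8})$. Then*
$$\mathbb E[F(G+\mathrm iG')\,|\,G]=F(0)+\nabla F(0)\cdot G+\mathrm{Rem},$$
*where $\mathbb E|\mathrm{Rem}|^2\le t^{-2}\,\mathbb E|F(\sqrt t\,\zeta)|^2$ for every $t\ge1$.*

**Lemma 5.2.** *Let $\eta=\int_0^1\Phi_t\,\mathrm d\bar B_t$, where $\bar B$ is a standard Brownian motion in a filtration for which $\Phi$ is predictable. Assume (3.1), and let $(\eta',A')$ be an independent copy of $(\eta,A)$. If $t^2\kappa\le1/32$, then*
$$\mathbb Ee^{t\,\eta\cdot\eta'}\le\big(\mathbb Ee^{\operatorname{tr}(AA')/\kappa}\big)^{1/4}.$$

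**Proof.** For fixed $v\in\mathbb R^J$ we have $\mathbb E\exp(2v\cdot\eta-2v\cdot Av)=1$. The Cauchy-Schwarz inequality then gives
$$\mathbb Ee^{v\cdot\eta}\le\big(\mathbb Ee^{2v\cdot Av}\big)^{1/2}.\tag{5.5}$$
Apply (5.5) given $\eta'$, and then the Jensen inequality. With $G_0$ an independent standard normal vector,
$$\mathbb Ee^{t\eta\cdot\eta'}\le\big(\mathbb Ee^{2t^2\eta'\cdot A\eta'}\big)^{1/2}=\big(\mathbb Ee^{2t\,(A^{1/2}G_0)\cdot\eta'}\big)^{1/2}.$$
Now apply (5.5) to $\eta'$, given $(A,G_0)$. With $S=A^{1/2}A'A^{1/2}$, we get
$$\mathbb Ee^{t\eta\cdot\eta'}\le\big(\mathbb Ee^{8t^2G_0\cdot SG_0}\big)^{1/4}=\big(\mathbb E\det(I-16t^2S)^{-1/2}\big)^{1/4}.$$
By (3.1), the eigenvalues of $16t^2S$ lie in $[0,1/2]$. On this interval $(1-x)^{-1/2}\le e^x$. Since $\operatorname{tr}S=\operatorname{tr}(AA')$ and $16t^2\le1/\kappa$, the lemma follows. □

**Lemma 5.3.** *Under the assumptions of Theorem 3.1, with $T=(200|z|^2\kappa^{1/2})^{-1}$,*
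$$\mathbb E\big|H_\lambda(\alpha+\sqrt T\zeta)\big|^2\le2q.$$

**Proof.** Let $z_0=\bar z$, $z_1=z$ and $\xi_i=\xi-A\alpha_i$. Then
$$\ell(\alpha_i+y_i)=\ell(\alpha_i)+y_i\cdot\xi_i-\tfrac12\,y_i\cdot Ay_i.$$
We linearize the last term. Enlarge the space with two Brownian motions $\tilde B^0,\tilde B^1$, independent of each other and of everything else. Choose $\varsigma_i\in\mathbb C$ with $\varsigma_i^2=-z_i$, and put
$$v_i=z_i\xi_i+\varsigma_i\int_0^1\Phi_t\,\mathrm d\tilde B^i_t .$$
Given the original space, the last integral is $\mathcal N(0,A)$. Hence
$$H_\lambda(\alpha+y)=\mathbb E_Q\big[Ue^{y_0\cdot v_0+y_1\cdot v_1}\big],$$
where $U$ does not depend on $y$ and $|U|\le\mathbf 1_\Gamma e^{(\ell(\alpha_0)+\ell(\alpha_1))/2}$.

Write $|H_\lambda|^2$ as an expectation over two independent copies, the second marked by primes. Since $\mathbb E\exp(\zeta\cdot v+\bar\zeta\cdot\bar v')=\exp(v\cdot\bar v')$,
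$$\mathbb E\big|H_\lambda(\alpha+\sqrt T\zeta)\big|^2=\mathbb E_{Q\otimes Q}\big[U\bar U'e^{T(v_0\cdot\bar v_0'+v_1\cdot\bar v_1')}\big].$$
The Fubini theorem applies here. Indeed, up to a bounded shift, the real and imaginary parts of $v_i$ are sub-Gaussian with variance proxy $3|z|^2\kappa^{1/2}=3/(200T)$.

Let $\mathbb E_i$ denote expectation under $Q_{\alpha_i}\otimes Q_{\alpha_i}$. By the Cauchy-Schwarz inequality, the last display is at most
$$\prod_{i=0,1}\Big(\mathbb E_i\big[\mathbf 1_\Gamma\mathbf 1_{\Gamma'}e^{2T\operatorname{Re}(v_i\cdot\bar v_i')}\big]\Big)^{1/2}.$$
By the Hölder inequality, each of these two expectations is at most
$$q\,\big(\mathbb E_ie^{8T\operatorname{Re}v_i\cdot\operatorname{Re}v_i'}\big)^{1/4}\big(\mathbb E_ie^{8T\operatorname{Im}v_i\cdot\operatorname{Im}v_i'}\big)^{1/4}.$$
Under $Q_{\alpha_i}$, $\xi_i$ is the integral of $\Phi$ against the Brownian motion $B-\int\Phi^\top\alpha_i\,\mathrm dt$. So $\operatorname{Re}v_i$ and $\operatorname{Im}v_i$ each have the form $s\eta$, with $\eta$ as in Lemma 5.2 and $s^2\le|z|^2+|z|\le3|z|^2$. The number $t=8Ts^2$ satisfies $t^2\kappa\le(24/200)^2<1/32$. By Lemma 5.2 and (3.3), both exponential moments are at most $2$. □

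**Proof of Theorem 3.1.** If $\Lambda<1$, the claim follows from $0\le R(\alpha)\le q$. Assume $\Lambda\ge1$, so that $|z|^2\le2\Lambda^2$ for $|\lambda|\le\Lambda$.

By (3.1), $\mathbb E_Qe^{v\cdot\xi}\le\exp(\kappa^{1/2}|v|^2/2)$ for real $v$. Hence $H_\lambda$ is entire and $|H_\lambda(a)|\le\exp(C|z|^2\kappa^{1/2}|a|^2)$. If $c_*$ is small, Lemma 5.1 applies to $F(y)=H_\lambda(\alpha+N^{-1/2}y)$, and $t=NT$ is at least $1$. By Lemma 5.3, the remainder satisfies
$$\|\mathrm{Rem}_\lambda\|_2\le\frac{\sqrt{2q}}{NT}\le\frac{Cq^{1/2}|z|^2\kappa^{1/2}}N.$$
Integrating against $|z|^{-2}\mathrm d\lambda$, we obtain
$$\|\hat R-R_\Lambda(\alpha)\|_2\le N^{-1/2}|\nabla R_\Lambda(\alpha)|+Cq^{1/2}\Lambda\kappa^{1/2}/N .$$

Lemma 2.1 gives $|R_\Lambda(\alpha)-R(\alpha)|\le q/\Lambda$. It also gives, for a real unit vector $y=(y_0,y_1)$,
$$|y\cdot\nabla R_\Lambda(\alpha)|\le C\sum_i\mathbb E_Q\big[\mathbf 1_\Gamma e^{(\ell(\alpha_0)+\ell(\alpha_1))/2}|y_i\cdot\xi_i|\big]\le Cq^{1/2}\sum_i\big(\mathbb E_{Q_{\alpha_i}}\,y_i\cdot Ay_i\big)^{1/2}.$$
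By (3.1), this is at most $Cq^{1/2}\kappa^{1/4}$. With our choice of $\Lambda$, all three error terms are at most $Cq^{1/2}\kappa^{1/4}N^{-1/2}$. □

### 5.2 Proof of Proposition 4.1

Put $\tilde N=Nr^d$, $\rho=1/\lceil\tilde N^{1/2}\rceil$ and $m=\lceil N\rho^d\rceil$. Since $w$ is bounded, $\tilde N\le n$ for small $c_0$. Cut $D$ into cubes $I$ of side $\rho$ and centre $x_I$. Let $\bar\theta_i(t,y)=\theta_i(t,x_I)$ for $y\in I$. As $\beta\ge1$, we have $|\bar\theta_i-\theta_i|\le C\rho\le CN^{-1/2}$.

From each path we can compute
$$U^j_t=\int_0^t\sigma_0(s,X^j_s)^{-1}\mathrm dX^j_s=\int_0^t\theta_{Y^j}(s,X_s^j)\,\mathrm ds+B^j_t .$$
Call the pair $(i,I)$ *full* at time $t$ if at least $m$ paths with label $i$ are in $I$ at that time. Define a process $O^{i,I}$ as follows. When the pair is full, $\mathrm dO_t^{i,I}$ is the mean of $\mathrm dU_t^j$ over the first $m$ such paths. Otherwise it is zero. In both cases, add independent Brownian noise so that the variance per unit time of each coordinate is $(N\rho^d)^{-1}$. This is possible because $m\ge N\rho^d$.

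These integrals have versions that do not depend on the unknown law. For continuous integrands, use the construction of Karandikar (1995). For the selection indicators, use dyadic Riemann sums, which by (5.1) converge geometrically in $\mathbb L^2$.

At any time, a path is used by at most one pair. By Lévy's characterization,
$$\mathrm dO^{i,I}_t=\big(\theta_i(t,x_I)+\Delta^{i,I}_t\big)\mathrm dt+(N\rho^d)^{-1/2}\,\mathrm d\bar B^{i,I}_t,$$
with independent Brownian motions $\bar B^{i,I}$. Here $|\Delta_t^{i,I}|\le C\rho$ when the pair is full, and $|\Delta_t^{i,I}|\le C$ always.

By (5.2), the number of paths with label $i$ in $I$ at time $t$ is binomial, with mean at least $(c/c_0)\tilde N\rho^dl_n$. For $d=1$, this mean is at least $(c/2c_0)\tilde N^{1/2}$, and $m\le2\tilde N^{1/2}$. For $d=2$, it is at least $(c/4c_0)\ln n$, and $m=1$. For small $c_0$ it therefore exceeds both $2m$ and $16\ln\tilde N$. By the Chernoff bound, a given pair fails to be full at a given time with probability at most $\tilde N^{-2}$.

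Let $S$ be the first time $t$ at which
$$N\rho^d\sum_{i,I}\int_0^t\mathbf 1\{(i,I)\text{ is not full at time }s\}\,\mathrm ds=1 .$$
There are $2(2r/\rho)^d$ pairs, so the Markov inequality gives $\mathbb P(S\le1)\le C/N$. Moreover,
$$N\rho^d\sum_{i,I}\int_0^{S\wedge1}|\Delta^{i,I}_t|^2\mathrm dt\le C\tilde N\rho^2+C\le C.\tag{5.6}$$

Let $\tilde O$ be defined as $O$, with $\Delta_t$ replaced by $\Delta_t\mathbf 1\{t\le S\}$. Then $\tilde O=O$ when $S>1$. By the Girsanov theorem and (5.6), there is a probability $\tilde{\mathbb P}$ with $\tilde{\mathbb E}(\mathrm d\mathbb P/\mathrm d\tilde{\mathbb P})^2\le C$ under which $\tilde O$ has the Gaussian law corresponding to $\Delta=0$. Under $\tilde{\mathbb P}$, the variables
$$\sum_I\int_0^1\Big(\int_Ie_k(t,y)\,\mathrm dy\Big)\cdot\mathrm d\tilde O_t^{i,I}\tag{5.7}$$
are jointly Gaussian, with means $\langle\bar\theta_i,e_k\rangle$. They are independent for different $i$. For fixed $i$ their covariance matrix is $N^{-1}(\langle Pe_k,Pe_{k'}\rangle)_{k,k'}$, where $P$ averages over the cubes $I$. This matrix is known and at most $N^{-1}$ times the identity. Adding an independent Gaussian vector makes it exactly $N^{-1}$ times the identity.

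Let $V$ be the vector obtained in the same way from $O$. The claim follows from the Cauchy-Schwarz inequality under $\tilde{\mathbb P}$ and the bound on $\mathbb P(S\le1)$. □

### 5.3 Proof of Theorem 4.2

Write $\delta_n=(l_n^2/n)^{2/(4+u)}$, and note that $\delta_n\ge n^{-1/2}$.

*Step 1: the nuisance parameters.* The function $\hat\sigma$ is continuous, uniformly elliptic and $C$-Lipschitz in space. Its error at $(t,y)$ is at most $C\min(1,\min_j|y-X_t^j|)$. By (5.2), $\min_j|y-X^j_t|$ exceeds $s\le1$ with probability at most $\exp(-cnw(y)s^d)$. As $d\le2$,
$$\mathbb E|\hat\sigma(t,y)-\sigma_0(t,y)|^2\le\frac C{nw(y)}.$$
Let $W^0$ be the auxiliary process with coefficient $\sigma_0$, with the same starting point $x$ and the same Brownian motion as $W$. Since $\ln w$ is Lipschitz, $\mathbb E_Q\,w(W_t^0)^{-1}\le C/w(x)$. The Gronwall lemma gives $\mathbb E\,\mathbb E_Q|W_t-W^0_t|^2\le C/(nw(x))$. The $\theta_i$ are Lipschitz in space, so (5.4) yields
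$$\mathbb E|R(\hat\sigma,p,x)-R(\sigma_0,p,x)|\le C(nw(x))^{-1/2}.$$
Replacing $p$ by $\hat p$ changes $R$ by at most $2|\hat p_0-p_0|$. By (2.1), the average of $R(\sigma_0,p,X_0^j)$ is within $Cn^{-1/2}$ of $L^\star$ in mean.

Since $\mathbb Ew(X_0)^{-1/2}\le M$, it remains to prove that, given the first two parts of the sample,
$$\sum_{r\ge1}\mathbb E|\hat R_r(x)-R_r(x)|\le C\,w(x)^{-1/2}\delta_n\quad\text{for all }x.\tag{5.8}$$
The martingale $W$ has a bounded coefficient, so $Q(\Gamma_r)\le Ce^{-cr^2}$. In Steps 2 and 3 we fix $x$ and $r$ with $\varepsilon<1$. Then $N\ge1$, $\varepsilon\ge N^{-1/2}\ge n^{-1/2}$ and $h\ge\varepsilon/2$.

*Step 2: approximation of the drifts.* Let $\Pi$ be the orthogonal projection on the span of the $e_k$. On each cell, $\Pi$ is a product of $d+1$ one-variable projections, each bounded for the supremum norm. Telescoping and the Taylor formula give $|\Pi\theta_i-\theta_i|\le C\varepsilon$. Hence $|\Pi\bar\theta_i-\theta_i|\le C\varepsilon$ on $[0,1]\times D$. The process $\Phi_t^\top\alpha_i$ equals $\Pi\bar\theta_i(t,W_t)$, unless $W_t\notin D$ or the current cell has been switched off, in which case it is zero. In particular it is bounded by $C$.

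Let $T_\Delta$ be the time spent by $(t,W_t)$ in a cell $\Delta$. By (5.1), from any starting point its mean is at most
$$C\int_0^\tau\min(1,h^ds^{-d/2})\,\mathrm ds\le Ch\sqrt\tau .$$
By (5.3), $Q(T_\Delta>T^*)\le2\exp(-cT^*/(h\sqrt\tau))$. The ratio $T^*/(h\sqrt\tau)$ equals $C_1^{1/2}C_0^{-1}h^{-1/2}$ if $d=1$, and $C_1^{1/2}C_0^{-1}\ln n$ if $d=2$. In both cases, for $C_1$ large, the mean time spent in cells that have been switched off is at most
$$\sum_\Delta\tau\,Q(T_\Delta>T^*)\le2(2r/h)^d\exp\big(-cT^*/(h\sqrt\tau)\big)\le Cr^d\varepsilon^2.$$
On $\Gamma_r$ we have $Z_i=Z((\theta_i\mathbf 1_D)(\cdot,W))$. Therefore (5.4) gives
$$|R(\alpha)-R_r(x)|\le Ce^{-cr^2}\varepsilon.\tag{5.9}$$

*Step 3: the overlap of two paths.* The matrix $A$ is block diagonal. It has one block $A_\Delta$ per cell, with $\operatorname{tr}A_\Delta\le C_0K\min(T_\Delta,T^*)$. This gives (3.1). For an independent copy $W'$ of $W$,
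$$\operatorname{tr}(AA')\le C_0^2K^2\sum_\Delta T_\Delta T_\Delta'=\int_0^1\varphi(t,W_t)\,\mathrm dt,\qquad\varphi=C_0^2K^2\sum_\Delta T'_\Delta\mathbf 1_\Delta .$$
The times $T'_\Delta$ of the cells over one time interval add up to at most $\tau$. So, whatever $W'$ is,
$$\int\varphi(t,y)\,\mathrm dy\le C_0^2K\quad\text{and}\quad\varphi\le C_0^2Kh^{-d}.$$
By (5.1), the hypothesis of (5.3) holds with
$$m=CK\int_0^1\min(h^{-d},s^{-d/2})\,\mathrm ds\le CKl_n .$$
This is where the dimension is decisive: the integral is bounded for $d=1$ and logarithmic in $1/h$ for $d=2$.

Thus $\mathbb E_{Q\otimes Q}\exp(\operatorname{tr}(AA')/(CKl_n))\le2$. The density of $Q_{\alpha_i}$ has a bounded second moment, because $\Phi^\top\alpha_i$ is bounded. The Cauchy-Schwarz and Jensen inequalities then give (3.3) for $C_1$ large. The Cauchy-Schwarz inequality also gives $q\le Ce^{-cr^2}$.

*Step 4: conclusion.* By the choice of $\varepsilon$,
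$$\kappa^{1/4}N^{-1/2}\le C\varepsilon^{-u/4}(l_n/N)^{1/2}=C\varepsilon.$$
Suppose that $V$ were exactly Gaussian. Then Theorem 3.1 and (5.9) would bound the root mean square error of $\hat R_r(x)$ by $Ce^{-cr^2}\varepsilon$, since truncation only reduces the error. After truncation, the error is also at most $Ce^{-cr^2}$ for every value of $V$. Proposition 4.1, applied to the absolute error, gives
$$\mathbb E|\hat R_r(x)-R_r(x)|\le Ce^{-cr^2}\varepsilon .$$
This bound also holds when $\varepsilon\ge1$, because $R_r(x)\le Ce^{-cr^2}$.

Finally, $\inf_Dw\ge w(x)e^{-Cr}$, the function $w$ is bounded, and $2/(4+u)\le1/2$. So (4.1) gives $\varepsilon\le Ce^{Cr}w(x)^{-1/2}\delta_n$. Summing over $r$ proves (5.8). □

### 5.4 Proof of Theorem 4.3

Take $\sigma_0=I$, $\theta_0=0$, $p_0=1/2$ and $X_0$ with density $w$. Under $Q$, let $W$ be a Brownian motion with this initial law. By (5.1), in all the models below the density of $X_t$ is bounded, and it is bounded below on $[0,1]^d$.

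For a small $\varepsilon>0$, define $\tau,h,K$ by (4.2). Let $\phi\neq0$ be a small smooth function supported in $(0,1)^{d+1}$. If $\gamma=\infty$, take instead a function of $x$ alone supported in $(0,1)^d$. Let $\phi_1,\dots,\phi_K$ be its rescaled copies, with the same height, on the cells of $[0,1]^{d+1}$. For $\omega\in\{-1,1\}^K$, let $f_\omega$ have first coordinate $\varepsilon\sum_k\omega_k\phi_k$ and all other coordinates zero.

Put $Z_\omega=Z(f_\omega(\cdot,W))$ and $\xi_k=\int_0^1\phi_k(t,W_t)\mathrm dW^{(1)}_t$. The $\xi_k$ are orthogonal, with $\mathbb E_Q\xi_k^2\asymp1/K$. Also,
$$\Big\|Z_\omega-1-\varepsilon\sum_k\omega_k\xi_k\Big\|_2\le C\varepsilon^2.$$
By the Bessel inequality, every random variable $\chi$ with $\|\chi\|_2\le C$ therefore satisfies
$$\mathbb E_Q[\chi(Z_\omega-1)]=\varepsilon\sum_k\omega_ka_k+O(\varepsilon^2),\quad\text{where } a_k=\mathbb E_Q[\chi\xi_k],\quad\sum_ka_k^2\le\frac CK.\tag{5.10}$$

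The variable $\sum_k\omega_k\xi_k$ has second moment at least $c$ and fourth moment at most $C$. Hence $\mathbb E_Q|Z_\omega-1|\ge c\varepsilon$. Let $\Gamma=\{\sup_t|W_t|_\infty<r_0\}$. Since $\|Z_\omega-1\|_2\le C\varepsilon$, we can fix $r_0>1$ so large that
$$\mathbb E_Q\big[\mathbf 1_\Gamma|Z_\omega-1|\big]\ge c\varepsilon\quad\text{for all }\omega.\tag{5.11}$$

Let $f_*$ be a fixed small smooth function of $x$, with compact support outside $[-r_0,r_0]^d$. The models with $\theta_1=f_*$ and $\theta_1=f_*+f_\omega$ belong to $\mathscr P$. Their likelihood ratios $\mathrm d\mu_1/\mathrm d\mu_0$ are $Z_*$ and $Z_*Z_\omega$, where $Z_*=1$ on $\Gamma$. Denote their Bayes risks by $L_*$ and $L_\omega$. These differ by $O(\varepsilon)$. If $f_*\ne0$, they are therefore all at most $\frac12-c$ for small $\varepsilon$. We give $\omega$ the uniform distribution.

*Estimation.* Take $\varepsilon=c'n^{-2/(4+u)}$, with $c'$ small. Use $Z_*=1$ on $\Gamma$, and the convexity of the absolute value elsewhere, to get
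$$\begin{aligned}4(L_*-L_\omega)&=\mathbb E_Q|Z_*Z_\omega-1|-\mathbb E_Q|Z_*-1|\\&\ge\mathbb E_Q\big[\mathbf 1_\Gamma|Z_\omega-1|\big]+\mathbb E_Q\big[\operatorname{sign}(Z_*-1)Z_*(Z_\omega-1)\big].\end{aligned}$$
By (5.10), (5.11) and the Chebyshev inequality, $L_*-L_\omega\ge c\varepsilon$ with probability tending to one.

Let $P_*$ be the law of the sample when $\theta_1=f_*$, and let $\bar P$ be its law averaged over $\omega$. Let $S_k(t)$ be the sum, over the paths with label $1$, of the integrals of $\phi_k$ against the first coordinate up to time $t$. Under $P_*$, the $S_k$ are martingales with zero cross-variations, and
$$\mathcal L=\frac{\mathrm d\bar P}{\mathrm dP_*}=\prod_k\cosh(\varepsilon S_k(1))\,e^{-\varepsilon^2\langle S_k\rangle_1/2}.$$
For each $\omega$, $\langle S_k\rangle_1$ is a sum of $n$ independent terms in $[0,\tau]$, each with mean at most $C/K$. Let $v=C'n/K$ with $C'$ large, and $\Omega=\{\max_k\langle S_k\rangle_1\le v\}$. By the Chernoff bound, $\bar P(\Omega^c)\le Ke^{-cnh^d}$. This tends to zero, since $nh^d\ge cn\varepsilon^2$ grows as a power of $n$.

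Define
$$\Psi(y,s)=\tfrac12e^{-\varepsilon^2v}\big(1+e^{2\varepsilon^2(v-s)}\cosh(2\varepsilon y)\big).$$
The process $\prod_k\Psi(S_k(t),\langle S_k\rangle_t)$ is a positive local martingale under $P_*$. Moreover, $\Psi(y,s)\ge e^{-\varepsilon^2s}\cosh^2(\varepsilon y)$ for $s\le v$. Hence
$$\mathbb E_*[\mathcal L^2\mathbf 1_\Omega]\le\Psi(0,0)^K=\cosh(\varepsilon^2v)^K\le\exp(Cn^2\varepsilon^{4+u}).$$
The total variation distance between $\bar P$ and $P_*$ is $\mathbb E_*(1-\mathcal L)_+$. Its square is at most
$$\mathbb E_*(\mathcal L\mathbf 1_\Omega-1)^2\le\exp(Cn^2\varepsilon^{4+u})-1+2\bar P(\Omega^c),$$
which is less than $1/4$ for $c'$ small and $n$ large. So the test $\mathbf 1\{\hat L<L_*-c\varepsilon/2\}$ has error probabilities whose sum is at least $1/2$. The first bound follows.

*Classification.* Take $\varepsilon=c'n^{-1/(2+u)}$. In the model indexed by $\omega$, the excess risk of a rule $g$ is at least the part contributed by $\Gamma$:
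$$L(g)-L_\omega\ge\tfrac14\mathbb E_Q\big[\mathbf 1_\Gamma|Z_\omega-1|\big]-\tfrac14\mathbb E_Q\big[\mathbf 1_\Gamma(2g(W)-1)(Z_\omega-1)\big].$$
Apply (5.10) with $\chi=\mathbf 1_\Gamma(2\hat g(W)-1)$. The $a_k$ are then functions of the sample.

Let $\bar\omega_k$ be the posterior mean of $\omega_k$. Two sample laws that differ by one sign have Kullback divergence at most $Cn\varepsilon^2/K$. The Pinsker inequality gives $\mathbb E\bar\omega_k^2\le\mathbb E|\bar\omega_k|\le C(n\varepsilon^{2+u})^{1/2}$. By the Cauchy-Schwarz inequality,
$$\mathbb E\sum_k\omega_ka_k=\mathbb E\sum_k\bar\omega_ka_k\le C(n\varepsilon^{2+u})^{1/4}.$$
For $c'$ small, (5.11) shows that the average excess risk is at least $c\varepsilon$. □

### 5.5 Proof of Theorem 4.4

We embed an $\mathbb L^1$ problem in the law of the endpoint. Keep $\sigma_0=I$, $\theta_0=0$, $p_0=1/2$ and the initial density $w$. Let $\varrho$ be the density of $W_1$, which is smooth and positive. Fix an integer $m\ge1$, on which constants may now depend. Take $1/h$ an integer such that
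$$h\asymp n^{-1/(2\beta+d+2-d/m)},\qquad\text{and let }a=c'h^{\beta+1}.$$
Fix an integer $k_0$ such that $h^{k_0}\le n^{-2}$ for large $n$. Let $\phi\ne0$ be smooth, supported in $(0,1)^d$ and orthogonal to all polynomials of degree at most $k_0$. Let $\phi_k$ be its rescaled copies on the $h^{-d}$ cubes of side $h$ in $[0,1]^d$. For $\omega_k\in[-1,1]$, put
$$F_\omega=\frac a\varrho\sum_k\omega_k\phi_k,\qquad U(t,x)=1+\mathbb EF_\omega(x+B_{1-t}),\qquad\theta_1=\nabla\ln U.$$

The heat semigroup contracts the supremum norm, and $\partial_tU=-\frac12\Delta U$. So any derivative of $U-1$ of order $j$ in $t$ and $j'$ in $x$ is $O(ah^{-2j-j'})$. The same derivative of $\theta_1$ is then $O(c'h^{\beta-2j-j'})$. For $c'$ small, the model belongs to $\mathscr P$ with $\gamma=\beta/2$.

By the Itô formula, $\mathrm d\mu_1/\mathrm d\mu_0=U(1,W_1)/U(0,W_0)$. The vanishing moments of $\phi$ give $|U(0,\cdot)-1|\le Cn^{-2}$. We may therefore replace $\mu_1$ by $(1+F_\omega(W_1))\mu_0$. This changes the law of the sample by $O(1/n)$ in total variation, and $L^\star$ by $O(n^{-2})$. After the replacement,
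$$L^\star=\frac12-\frac a4\|\phi\|_1\,h^d\sum_k|\omega_k|.\tag{5.12}$$
The likelihood now depends on $\omega$ only through the endpoints of the paths with label $1$. These have density $\varrho+a\sum_k\omega_k\phi_k$.

The absolute value is not a polynomial. By the Hahn-Banach theorem, there are two laws on $[-1,1]$ with equal moments up to order $m$ and different first absolute moments. Mixing with a Dirac mass, we may assume that each gives mass at least $1/2$ to $0$. Draw the $\omega_k$ independently from one law or from the other. By (5.12), $L^\star$ concentrates within $o(a)$ of two values that differ by $ca$.

The probability of each cube does not depend on $\omega$. Condition on the labels and on the cube, if any, containing each endpoint. The cubes are then independent. Suppose that cube $k$ contains $n_k$ endpoints $x_j$ with label $1$. Their two mixture densities, relative to the case $\omega_k=0$, are averages of $\prod_j(1+\omega_ka\phi_k(x_j)/\varrho(x_j))$. Both are at least $1/2$. Expand the product into orthogonal terms. Those of degree at most $m$ are the same in the two mixtures. Hence the chi-square divergence is at most
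$$8\sum_{j>m}\binom{n_k}j(Ca^2)^j.$$
We have $\mathbb E\binom{n_k}j\le(Cnh^d)^j/j!$ and $nh^da^2\le Ch^{d/m}$. The Kullback divergence between the two mixtures for the whole sample is therefore at most
$$Ch^{-d}(nh^da^2)^{m+1}\le Ch^{d/m}\to0 .$$
The testing argument of Section 5.4 shows that the minimax risk is at least
$$ca\asymp n^{-(\beta+1)/(2\beta+d+2-d/m)}.$$
Taking $m$ large gives the first claim. For the second, note that $2/(4+u)=2\beta/(4\beta+d+2)$. This exceeds $(\beta+1)/(2\beta+d+2)$ exactly when $\beta(d-2)>d+2$. □

## 6 Appendix: proofs of Lemmas 2.1 and 5.1

**Proof of Lemma 2.1.** Let $s=\ln(y_1/y_0)$. Then $y_0^{\bar z}y_1^z=\sqrt{y_0y_1}\,e^{\mathrm i\lambda s}$ and $\min(y_0,y_1)=\sqrt{y_0y_1}\,e^{-|s|/2}$. Thus
$$\psi_\Lambda(s)=\frac1\pi\int_0^\Lambda\frac{\cos\lambda s}{\lambda^2+1/4}\,\mathrm d\lambda .$$
For $\Lambda=\infty$ this equals $e^{-|s|/2}$. Hence $|\psi_\Lambda|\le1$ and $|\psi_\Lambda(s)-e^{-|s|/2}|\le1/(\pi\Lambda)$. On $[1,\infty)$, the function $\lambda/(\lambda^2+1/4)-1/\lambda$ is integrable. The integrals $\int_1^\Lambda\lambda^{-1}\sin(\lambda s)\,\mathrm d\lambda$ are bounded uniformly in $\Lambda$ and $s$. So $\psi'_\Lambda$ is bounded. □

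**Proof of Lemma 5.1.** Write $F(y)=\sum_kc_ky^k$, with multi-indices $k$. By the Cauchy estimates, the homogeneous part of degree $j$ is $O\big((6/5)^{-j}e^{|y|^2/5}\big)$, uniformly in $j$. The expansion of $F(G+\mathrm iG')$ therefore converges in $\mathbb L^2$.

The conditional expectation of $(G+\mathrm iG')^k$ given $G$ is the Hermite polynomial of index $k$. These polynomials are orthogonal, with squared norms $k!$. Hence
$$\mathbb E|\mathrm{Rem}|^2=\sum_{|k|\ge2}|c_k|^2k!\,.$$
Integration in polar coordinates gives $\mathbb E|F(\sqrt t\zeta)|^2=\sum_k|c_k|^2k!\,t^{|k|}$. Since $t^{|k|}\ge t^2$ for $|k|\ge2$ and $t\ge1$, the lemma follows. □
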